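# Group zero-norm regularized robust loss minimization with long Gaussian groups: a polynomial-time approximation scheme for every response

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the global minimization of an $\ell_1$ or $\ell_2$ loss plus a group zero-norm penalty. The design is an $n\times md$ standard Gaussian matrix with $m$ groups of length $d$. For every $\varepsilon>0$ there is an exponent $C$ such that, if $n\ge d\ge m^C$, the following holds with probability at least $1-e^{-n/2}$: a deterministic polynomial-time algorithm attains the global minimum within a factor $1+\varepsilon$, simultaneously for all responses and all penalty parameters. The response need not follow a model and may depend on the design. For the same designs, with $C$ depending on $\varepsilon$, all signals with $k$ nonzero groups are recovered stably from $(2+\varepsilon)kd$ observations. They are also recovered under a small constant fraction of adversarial gross errors, and up to a bounded list from $(1+\varepsilon)kd$ observations. The factors 2 and 1 are optimal. The exponent $C$ is large and is not computed, so the algorithm is of theoretical interest.

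**Index Terms**—group zero-norm, robust loss, global optimization, approximation scheme, uniform recovery

## I. Introduction

Choosing a few groups of variables out of many is a combinatorial problem, usually approached by relaxation or local descent. This paper shows that on Gaussian designs with long groups it can be solved in polynomial time to any fixed relative accuracy, whatever the response.

### A. Motivation

Split $x\in\mathbb R^p$, $p=md$, into groups $x_1,\dots,x_m\in\mathbb R^d$, and let $\|x\|_{\rm gz}$ count the nonzero groups. For $A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$ and $\nu>0$, consider
$$\min_{x\in\mathbb R^p}\ \Theta(x):=\vartheta(Ax-b)+\nu\|x\|_{\rm gz},\qquad \vartheta(z)=n^{-1/q}\|z\|_q,\quad q\in\{1,2\}.\tag{1}$$

Liang and Bi [1], extending [2], study this problem in a form that also allows a ridge term, a linear map inside the penalty and a convex constraint. They apply a proximal majorization-minimization method to an equivalent difference-of-convex surrogate. Their results concern convergence to a critical point and the distance of that point from the true signal.

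The equivalence with the surrogate, however, is a statement about global minimizers, which a descent method need not find. We ask when (1) itself can be minimized efficiently.

For arbitrary designs, no constant-factor approximation is possible unless P = NP [3]. Long groups alone do not help, since an instance can be padded with zero columns and repeated rows. We therefore make the design random and leave the response arbitrary.

**Assumption 1.** The entries of $A$ are independent $N(0,1)$ variables, $m\ge2$, and $n\ge d\ge m^C$. The constant $C$ is sufficiently large in terms of the parameters fixed in the statement at hand.

There is no other restriction on $n/p$. Exhaustive search over supports can take time $\exp(n^{\Omega(1)})$ in this regime.

**Results under Assumption 1**, each holding with high probability over $A$:

1. Problem (1) has a polynomial-time approximation scheme, valid for all $b$ and $\nu$ at once (Theorem 3).
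2. All vectors with $k$ nonzero groups that nearly fit $b$ can be located, up to a bounded list, when $n\ge(1+\varepsilon)kd$ (Theorem 2).
3. Uniform stable recovery is possible in polynomial time when $n\ge(2+\varepsilon)kd$, as is correction of a small constant fraction of gross errors (Theorems 4 and 5).

The ridge term, linear map and constraint of [1] are not treated here.

### B. Prior Arts and Contributions

Guarantees for subset selection with an arbitrary response typically lose a factor governed by restricted eigenvalues, either in the fit [4] or in the support size [5]. That factor stays away from one when $kd$ is proportional to $n$. Results identifying local and global solutions of concave penalized regression, such as [6], assume a sparse linear model.

The closest work on uniform recovery is by Stojnic, Parvaresh and Hassibi [7]. They showed that $\ell_{2,1}$ minimization approaches the uniqueness limit $n=2kd$ for long groups as $n/p\to1$. At other ratios, the long-group guarantee for this program is $n>4kd(1-k/m)$ [8], about twice the limit when $k\ll m$. Message passing with James–Stein shrinkage approaches $n=kd$ [9] (see [10] for the multiple-measurement model), but for a signal independent of the design. These works allow much shorter groups than we do. Under Assumption 1, we reach the uniform limit at every ratio.

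The main new step is Theorem 1. It says that, for every response, the best loss on a support is nearly determined by a bounded number of adaptively chosen linear statistics of that support, and that these statistics can be computed.

The idea is as follows. There are only $e^{O(n)}$ essentially different responses. By Gaussian isoperimetry, choosing one adversarially perturbs the Gaussian vectors seen by an algorithm by an operator of bounded Hilbert–Schmidt norm, and such an operator has nearly bounded rank. We run gradient descent on all supports at once, writing the iterates as polynomials in the support indicator, and extract these low-rank parts as they appear.

Several tools are borrowed:

- Optimization through low-rank approximation comes from dense constraint satisfaction [11], [12], and was used for list decoding in [13].
- Gaussian conditioning is standard in the analysis of first-order methods [14], [15], [16].
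- Polynomial approximation of such methods on perturbed inputs appears in [17].
- Trimming rows under spectral constraints follows robust estimation [18].
- Confining all solutions to a small affine space is familiar from algebraic list decoding [19].

### C. Organization and Notation

Section II collects the tools. Section III gives the algorithm and its analysis, and Section IV the error bounds. Section V concludes, and Section VI proves a geometric lemma. No numerical experiments are reported.

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_F$ for the Frobenius norm. The observation space $\mathbb R^n$ carries the inner product $\langle z,z'\rangle_n=z^\top z'/n$ and its norm $\|\cdot\|_n$, so that $\vartheta\le\|\cdot\|_n$. Operator and Hilbert–Schmidt (HS) norms of maps into or out of this space refer to that inner product.

Put $K=n/d$ and $\mathcal S=\{s\in\{0,1\}^m:|s|\le K\}$, identifying $s$ with a set of groups. The vector $s\circ x$ keeps the groups of $x$ in $s$ and sets the others to zero. For $T\subseteq[m]$ we also write $x_T$ for this restriction.

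Implicit constants, and the degrees of polynomial running times, depend only on the fixed parameters. We count real arithmetic operations and allow rounding and singular value decompositions. Convex programs are only solved approximately.

## II. Preliminaries

### A. Tame and regular maps

A *cell* is a set $\{s\in\mathcal S:Ms=v\}$, where $M$ is an integer matrix with $O(1)$ rows and entries of size $O(m)$. The partial sums of $Ms$ take $m^{O(1)}$ values. Dynamic programming therefore finds a member of a cell, called its *representative*, or shows that the cell is empty.

**Definition 1.** Let $f$ map a cell to a Euclidean space and be computable in polynomial time.

(i) $f$ is *tame* if $\sup\|f\|=O(1)$ and, for each fixed $\varepsilon>0$, the cell can be split in polynomial time into $m^{O(1)}$ cells on each of which $f$ varies by at most $\varepsilon$. To *freeze* $f$ is to make such a split and replace $f$ by its value at each representative.

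(ii) $f$ is *regular* if it is given explicitly as a sum of $O(1)$ terms
$$a(s)\,T(L_1s\otimes\cdots\otimes L_js),\qquad 0\le j=O(1).\tag{2}$$
Here $a$ is a tame scalar, $T$ is linear with operator norm $O(1)$, and each $L_l$ is linear with $\sup_{\mathcal S}\|L_ls\|=O(1)$.

The values of a regular map lie in a computable subspace of dimension $m^{O(1)}$.

**Lemma 1.** (i) Sums and products of $O(1)$ tame maps are tame. A linear functional bounded by $O(1)$ on $\mathcal S$ is tame.

(ii) Regular maps are closed under sums, tensor products, multiplication by tame scalars, and operators of norm $O(1)$.

(iii) If $v$ is regular and $E$ has HS norm $O(1)$, then $Ev$ is tame.

(iv) If $v$ is regular and $c$ is tame, then $\langle v,c\rangle$ is tame.

*Proof.* The first claim of (i) follows by intersecting cells. The coefficients of a bounded functional are $O(1)$, because $\mathcal S$ contains the singletons. Round them to multiples of $\varepsilon/(2m)$ and split according to the value of the rounded functional. Part (ii) is immediate.

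For (iii), take one term of (2) and let $B=O(1)$ bound the HS norm of $ET$. For each $l$, regard the tensor $ET$ as a matrix acting on its $l$th argument. Let $\Pi_l$ project onto the right singular vectors with singular value above $\varepsilon$. Its rank is at most $B^2/\varepsilon^2$. Replacing each $L_ls$ by $\Pi_lL_ls$ changes the term by $O(\varepsilon)$. What remains is a Lipschitz function of $a(s)$ and $O(1)$ bounded linear functionals, and (i) applies to these.

For (iv), freeze $c$ and apply (iii). ∎

### B. Gaussian matrices under adaptive queries

A *query procedure* maintains matrices $P,Q$ with orthonormal columns and matrices $G,H$, all initially empty. It sees $A$ only through two operations:

- Choose a unit vector $u\perp\operatorname{range}P$. Append $u$ to $P$ and $(I-QQ^\top)Au$ to $G$.
- Choose a Euclidean unit vector $v\perp\operatorname{range}Q$. Append $v$ to $Q$ and $(I-PP^\top)A^\top v$ to $H$.

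By induction on the number of queries,
$$A=GP^\top+QH^\top+(I-QQ^\top)A(I-PP^\top).\tag{3}$$
Write $G_a$ for row $a$ of $G$, and $H_i$ for the block of rows of $H$ in group $i$.

The symmetric Hermite tensors are defined by $e^{\langle g,u\rangle-\|u\|^2/2}=\sum_j\langle \mathrm{He}_j(g),u^{\otimes j}\rangle/j!$. We use the following standard identities [20], the first for symmetric $T$:
$$\langle \mathrm{He}_j(g+u),T\rangle=\sum_l\binom jl\langle \mathrm{He}_l(g)\otimes u^{\otimes(j-l)},T\rangle,\tag{4}$$
$$\prod_{l=1}^j\langle g,\xi_l\rangle=\sum_{\mathcal M}\prod_{\{l,l'\}\in\mathcal M}\langle\xi_l,\xi_{l'}\rangle\ \Big\langle \mathrm{He}_{j-2|\mathcal M|}(g),\bigotimes_{l\text{ unmatched}}\xi_l\Big\rangle.\tag{5}$$
The sum in (5) is over partial matchings of $[j]$. For standard Gaussian $g$ and symmetric $T$, the variable $Y=\langle \mathrm{He}_j(g),T\rangle$ satisfies $\mathbb EY^2=j!\|T\|^2$ and $\mathbb EY^4\le9^j(\mathbb EY^2)^2$.

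Call $(G,H)$ *$(\Lambda,J)$-good* if there are $G^\circ,H^\circ$ with $\|G-G^\circ\|_F\le\Lambda\sqrt n$, $\|H-H^\circ\|_F\le\Lambda\sqrt n$, and
$$H_i^{\circ\top}H_i^\circ=dI\quad(i\in[m]),\qquad \frac1n\sum_a\langle \mathrm{He}_j(G_a^\circ),T\rangle^2\le2\,j!\,\|T\|^2\quad(j\le J,\text{ all }T).\tag{6}$$
This property survives deleting columns. A suitable $H^\circ$ is computable: take $\sqrt d$ times a polar factor of each $H_i$.

**Lemma 2.** For every $\Lambda_0\ge1$ there is $\Lambda$, depending only on $\Lambda_0$, with the following property. Suppose a deterministic procedure makes at most $D$ queries, where $d\ge D$ and $n\ge8mD^2+4J(3D)^{2J}$. Then its final pair $(G,H)$ is $(\Lambda,J)$-good with probability at least $1-e^{-\Lambda_0n}$.

*Proof.* Given the past, the last term of (3) has the law of a fresh Gaussian matrix projected on both sides. This follows inductively from the independence of orthogonal Gaussian components. Each answer is therefore a standard Gaussian vector with at most $D$ components removed.

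Restore these components with independent Gaussians, and pad to $D$ columns. This gives independent standard Gaussian matrices $\tilde G,\tilde H$. The total squared norm of the restored components is stochastically dominated by $\chi^2_{D^2}$.

For each $j\le J$, take an orthonormal basis of the degree-$j$ Hermite polynomials in $D$ variables. Its empirical Gram matrix over the rows of $\tilde G$ has expected squared Frobenius distance at most $(3D)^{2j}/n$ from the identity. So $\tilde G$ satisfies the second condition of (6) with probability at least $3/4$.

The squared distance from $\tilde H_i$ to its scaled polar factor is at most $\|\tilde H_i^\top\tilde H_i-dI\|_F^2/d$, which has mean $D(D+1)$. The sum over $i$ is thus at most $n$ with probability at least $3/4$.

Hence, with probability at least $1/2$, the pair $(\tilde G,\tilde H)$ is within Frobenius distance $\sqrt n$ of the set defined by (6). By Gaussian isoperimetry [21], the distance exceeds $(1+t)\sqrt n$ with probability at most $e^{-t^2n/2}$. The same tail bound holds for the norm of the restored components. Take $t$ large in terms of $\Lambda_0$. ∎

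The matrix $G^\circ$ is unknown to the algorithm. The next lemma supplies a substitute.

**Lemma 3.** Let $(G,H)$ be $(\Lambda,J)$-good, with $J\ge2$ and at most $D$ columns. Let $\alpha\in(0,1)$ and $\rho=\Lambda/\sqrt\alpha$. In time polynomial in $n$ and $D^J$ one can find $\mathcal I\subseteq[n]$ with $|\mathcal I^c|\le3\alpha n$ such that, for all $j\le J$, $T$ and $\xi$,
$$\frac1n\sum_{a\in \mathcal I}\langle \mathrm{He}_j(G_a),T\rangle^2\le8\,j!\,(1+\rho)^{2j}\|T\|^2,\tag{7}$$
$$\frac1n\sum_{a\in \mathcal I}\langle G_a,\xi\rangle^{2j}\le8\,j!\,(2+\rho)^{2j}\|\xi\|^{2j}.\tag{8}$$
Moreover, $\xi\mapsto(G\xi)_{\mathcal I^c}$ is a computable sum of an operator of norm at most $6\alpha^{1/4}$ and one of HS norm at most $2\Lambda$.

*Proof.* We may assume $T$ is symmetric. All but $\alpha n$ rows satisfy $\|G_a-G_a^\circ\|\le\rho$. On these rows, the $l$th inner product in (4) is at most $\rho^{j-l}$ times the norm of the contraction of $T$ with $\mathrm{He}_l(G_a^\circ)$. By (6), applied to each slice of $T$, that norm has mean square at most $2\,l!\,\|T\|^2$. These rows therefore satisfy (7) with 2 in place of 8.

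Consequently, semidefinite programming finds weights $w_a\in[0,1]$, of total at least $(1-3\alpha/2)n$, for which the weighted form of (7) holds with constant 4. Take $\mathcal I=\{a:w_a\ge1/2\}$.

For (8), use (5) with all $\xi_l=\xi$. There are $\binom j{2l}(2l-1)!!$ matchings of size $l$, and $(2l-1)!!\sqrt{(j-2l)!}\le\sqrt{j!}$. The claim follows from (7) and the triangle inequality.

Finally, (6) with $j=2$ gives $n^{-1}\sum_a\langle G_a^\circ,\xi\rangle^4\le9\|\xi\|^4$. By Cauchy–Schwarz, $\xi\mapsto(G^\circ\xi)_{\mathcal I^c}$ has norm at most $3\alpha^{1/4}$. Each singular value of $\xi\mapsto(G\xi)_{\mathcal I^c}$ above $6\alpha^{1/4}$ is therefore at most twice the corresponding singular value of the matrix $(G-G^\circ)/\sqrt n$. Split the singular value decomposition at this level. ∎

### C. Polynomials of the query answers

**Lemma 4.** Let $\mathcal I$ satisfy (7) up to degree $J$, with $J,\rho=O(1)$. Let $\xi_1,\dots,\xi_j$ be regular maps with tame inner products, and put
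$$v(s)_a=c_a\prod_{l=1}^j\langle G_a,\xi_l(s)\rangle,$$
where $c_a=O(1)$ and $c_a=0$ off $\mathcal I$. If $j\le J$, then $v$ is regular. If $j<J$, then $G^\top v/n=\sum_l\kappa_l\xi_l+c'$, with tame scalars $\kappa_l$ and a tame vector $c'$.

*Proof.* By (7), the operator $T\mapsto(c_a\langle \mathrm{He}_r(G_a),T\rangle)_a$ has norm $O(1)$ for $r\le J$. The first claim follows from (5) and Lemma 1(ii).

By (7) and Cauchy–Schwarz, the tensors $U_r=n^{-1}\sum_ac_a\mathrm{He}_r(G_a)$ have Euclidean norm $O(1)$. For a test vector $u$, expand $\langle u,G^\top v/n\rangle$ by (5), with $u$ as an extra factor.

A matching that pairs $u$ with $\xi_l$ contributes $\langle u,\xi_l\rangle$ times a tame scalar. A matching that leaves $u$ unmatched contributes a tame scalar times $\langle U_r,u\otimes\xi_{l_1}\otimes\cdots\otimes\xi_{l_{r-1}}\rangle$. Viewed as an operator on its last $r-1$ arguments, $U_r$ has HS norm $O(1)$. By Lemma 1(iii), this contribution is the inner product of $u$ with a tame vector. ∎

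**Lemma 5.** Given $t\in\mathbb N$ and $B,\theta,\varepsilon>0$, there are $L$ and a finite set of polynomials on $\mathbb R^t$, of degree at most $L$, with the following property. If $F(0)=0$ and
$$|F(y)-F(y')|\le B(1+\|y\|+\|y'\|)^B\|y-y'\|,$$
then some $\pi$ in the set satisfies
$$|F(y)-\pi(y)|\le\varepsilon\sum_{j\le L}(\theta\|y\|^2)^j/j!\qquad\text{for all }y.$$
It can be selected from the values of $F$ on a fixed finite grid.

*Proof.* Polynomials times $e^{-\theta\|y\|^2}$ are dense in $C_0(\mathbb R^t)$. Indeed, if a finite signed measure $\mu$ annihilates them, then the Fourier transform of $e^{-\theta\|y\|^2}\mu$ is entire and has zero Taylor series, so $\mu=0$.

The functions $Fe^{-\theta\|y\|^2}$ are equicontinuous and decay uniformly. Thus finitely many polynomials suffice to obtain $|F-\pi|\le\frac\varepsilon2e^{\theta\|y\|^2}$, and a finite grid suffices to select one.

The differences $F-\pi$ have a common polynomial growth bound. Outside a large ball, they are therefore bounded by $\varepsilon$ times one fixed term of the exponential series. Inside that ball, the exponential is at most twice its truncation once $L$ is large. ∎

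### D. Geometry of group-sparse vectors

**Lemma 6.** Fix $\eta\in(0,1/4)$. There are $c_0\in(0,1)$, $\Gamma\ge1$ and $N$, depending only on $\eta$, such that under Assumption 1 the following hold with probability at least $1-3e^{-n}$.

(i) $\|Ax\|_n\le4\|x\|$ whenever $\|x\|_{\rm gz}\le2K$.

(ii) $\vartheta(Ax)\ge c_0\|x\|$ whenever $\|x\|_{\rm gz}\le(1-\eta/2)K$.

(iii) For every $b$ and $R>0$, a set of vectors with $\|x\|_{\rm gz}\le(1-\eta)K$, $\vartheta(Ax-b)\le R$ and mutual distances at least $\Gamma R$ has at most $N$ elements.

The proof is in Section VI.

## III. Approximation scheme for the group zero-norm problem

### A. Reduction to polynomially many supports

**Theorem 1.** Fix $\varepsilon\in(0,1)$ and $N\in\mathbb N$. Under Assumption 1, the following holds with probability at least $1-4e^{-n}$. For every $b$ with $\vartheta(b)\le1$, one can construct in polynomial time a map $y:\mathcal S\to\mathbb R^p$, computable in polynomial time and with $y(s)$ supported on $s$, such that:

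(i) $\vartheta(Ay(s)-b)\le\vartheta(Ax-b)+\varepsilon$ for every $x$ supported on $s$ with $\|x\|\le1$.

(ii) Given any $v_1,\dots,v_N\in\mathbb R^p$, one can split $\mathcal S$ in polynomial time into $m^{O(1)}$ cells on each of which $|s|$ is constant, while $\vartheta(Ay(s)-b)$ and every $\|y(s)-v_l\|$ vary by at most $\varepsilon$.

*Proof.* It suffices to obtain an absolute multiple of $\varepsilon$. We work on the event of Lemma 6(i). Steps 2–6 assume that every pair $(G,H)$ that arises is good, and Step 7 justifies this.

**Step 1: a contracting iteration.** Round $b$ to $\varepsilon\mathbb Z^n$, which changes each loss by at most $\varepsilon$. The rounded vectors have $\ell_1$ norm at most $2n$, so they form a set $\mathcal B$ of size $e^{O(n)}$.

If $q=1$, let $\ell$ be the Huber function with $\ell(0)=0$ and $\ell'(t)=\max(-1,\min(1,t/\varepsilon))$. If $q=2$, let $\ell(t)=t^2$. Put $\lambda=\varepsilon^2$, and let $\bar y(s)$ minimize
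$$\frac1n\sum_a\ell((Ax-b)_a)+\frac\lambda2\|x\|^2$$
over vectors supported on $s$. Then $\|\bar y(s)\|=O(1)$, and $\bar y$ satisfies (i) up to an absolute multiple of $\varepsilon$.

Let $f$ act coordinatewise by $f_a(t)=\ell'(t-b_a)$. It has Lipschitz constant $M=O(1)$, and $\|f(0)\|_n=O(1)$. With $h=1/(16M+\lambda)$, the map
$$\Psi_s(x)=(1-h\lambda)x-h\,s\circ\big(A^\top f(Ax)/n\big)$$
contracts the vectors supported on $s$ by the factor $1-h\lambda$, and has fixed point $\bar y(s)$. Hence $O(1)$ steps from $x^1=0$, each with error at most $5\varepsilon_0$, end within $\varepsilon$ of $\bar y(s)$ if the constant $\varepsilon_0$ is small enough. We fix such an $\varepsilon_0$.

**Step 2: the induction hypothesis.** First split $\mathcal S$ according to $|s|$. We perform the steps for all $s$ in a cell at once. Whenever a cell is split, each part continues with its own copy of $P,Q,G,H$.

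At the start of round $t$, we have maps $x^1,\dots,x^t$ into $\mathbb R^p$ and $z^1,\dots,z^{t-1}$ into $\mathbb R^n$. For $j<t$, the values of $x^j$ lie in the range of $P$, and those of $z^j$ in the range of $Q$. Put
$$\xi^j=P^\top x^j,\qquad g^j=G\xi^j,\qquad\zeta^j=Q^\top z^j/\sqrt n.$$
Later queries only append zeros to $\xi^j$ and $\zeta^j$, so $g^j$ and $H\zeta^j$ do not change. We maintain three properties.

(a) All $x^j$ and $z^j$ are regular, and all $\langle x^i,x^j\rangle$ and $\langle z^i,z^j\rangle_n$ are tame.

(b) When $x^j$ is created, it has the form
$$x^j=s\circ(H^\circ\zeta/\sqrt n+c).\tag{9}$$
Here $H^\circ$ is the current scaled polar factor, $c$ is constant with norm $O(1)$, and $\zeta$ is a combination of $\zeta^1,\dots,\zeta^{j-1}$ with constant $O(1)$ coefficients.

(c) We have $z^j_a=c_a+\pi_a(g^1_a,\dots,g^j_a)$, where $c$ is constant with $\|c\|_n=O(1)$. Each $\pi_a$ has degree at most $L_j=O(1)$ and $O(1)$ coefficients. It vanishes for $a$ outside a set $\mathcal I_j$ that satisfies (7) and (8) up to degree $2L_j$, for the matrix $G$ of round $j$.

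Since $(H-H^\circ)/\sqrt n$ has HS norm $O(1)$, it sends regular maps to tame maps. So if $c$ is allowed to be tame, (9) also holds with $H$, or any later $H^\circ$, in place of the original $H^\circ$.

**Step 3: multiplication by $A$.** Make queries until the range of $P$ contains the values of $x^t$. By (3), $Ax^t=g^t+QH^\top x^t$. By (9),
$$\frac{H^\top x^t}{\sqrt n}=\frac{d|s|}{n}\zeta+\sum_is_i\frac{H_i^{\circ\top}c_i}{\sqrt n}+\frac{(H-H^\circ)^\top x^t}{\sqrt n}.$$
The middle term is the image of $\sqrt{d/n}\,s$ under the matrix with columns $H_i^{\circ\top}c_i/\sqrt d$, whose HS norm is at most $\|c\|$. The last two terms are thus tame by Lemma 1(iii).

Since $\sqrt nQ\zeta^j=z^j$, freezing these terms gives, to any fixed accuracy in $\|\cdot\|_n$,
$$(Ax^t)_a\approx w_a:=c'_a+g^t_a+\pi'_a(g^1_a,\dots,g^{t-1}_a).$$
Here $c'$ is constant with $\|c'\|_n=O(1)$. The polynomials $\pi'_a$ have bounded degree and coefficients, and $\pi'_a(0)=0$. By (c) and (8), their values have fourth mean $O(1)$, uniformly in $s$.

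**Step 4: the nonlinearity.** We use a set $\mathcal I_t$ from Lemma 3, choosing first $\alpha$ and then the degree.

On $\mathcal I_t^c$, the contribution of $\pi'$ has norm $O(\alpha^{1/4})$ by Cauchy–Schwarz. By Lemmas 3 and 1(iii), we can refine the cell so that $g^t(s)-g^t(s_0)$ also has norm $O(\alpha^{1/4})$ on these rows, where $s_0$ is the representative. These two implicit constants do not depend on $\alpha$ or on the degree. Set
$$z^t_a=f_a(c'_a+g^t(s_0)_a)\qquad(a\notin \mathcal I_t),$$
and choose $\alpha$ small. This fixes $\rho$.

Let $B_1=O(1)$ bound $\|\xi^1\|,\dots,\|\xi^t\|$, and put $\theta=1/(4t(2+\rho)^2B_1^2)$. Apply Lemma 5, with accuracy $\varepsilon'$, to the functions
$$F_a(y)=f_a(c'_a+y_t+\pi'_a(y_1,\dots,y_{t-1}))-f_a(c'_a).$$
This gives polynomials $\pi_a$ and a degree $L_t$, which we take to be at least $1$ and at least $L_{t-1}$. Run Lemma 3 with degree $2L_t$, and set
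$$z^t_a=f_a(c'_a)+\pi_a(g^1_a,\dots,g^t_a)\qquad(a\in \mathcal I_t).$$
We have $(\sum_{j\le L}u^j/j!)^2\le\sum_{j\le2L}(2u)^j/j!$ for $u\ge0$. By (8), the squared error on $\mathcal I_t$ is therefore at most
$$\varepsilon'^2\sum_{j\le2L_t}8\big(2\theta t(2+\rho)^2B_1^2\big)^j\le16\varepsilon'^2.$$
With small enough choices, $\|z^t-f(Ax^t)\|_n\le\varepsilon_0$ throughout the cell.

Property (c) holds by construction. Since $\langle\xi^i,\xi^j\rangle=\langle x^i,x^j\rangle$ is tame, Lemma 4 shows that $z^t$ is regular.

It remains to treat $\langle z^t,z^j\rangle_n$. The entrywise product of the two polynomial parts has degree at most $2L_t$ and is supported on $\mathcal I_t$. It is regular by Lemma 4, so its average is tame. The other terms are constant or pair a regular map with a constant vector. Hence this inner product is tame.

**Step 5: multiplication by $A^\top$.** Make queries until the range of $Q$ contains the values of $z^t$. By (3) and Lemma 4,
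$$\frac{A^\top z^t}{n}=\frac{H\zeta^t}{\sqrt n}+\frac{PG^\top z^t}{n}=\frac{H\zeta^t}{\sqrt n}+\sum_{j\le t}\kappa_jx^j+c'',$$
with $\kappa_j$ and $c''$ tame. The constant part of $z^t$ contributes a bounded vector, because the largest singular value of the matrix $G$ is at most $(\sqrt2+\Lambda)\sqrt n$.

By the observation ending Step 2,
$$(1-h\lambda)x^t-h\,s\circ(A^\top z^t/n)=s\circ\Big(\sum_{j\le t}a_jH^\circ\zeta^j/\sqrt n+c\Big),$$
with $a_j$ and $c$ tame. Freeze them to define $x^{t+1}$, which then has the form (9). Since $\|s\circ H^\circ\zeta\|\le\sqrt n\|\zeta\|$, the freezing error can be made at most $\varepsilon_0$. Thus $\|x^{t+1}-\Psi_s(x^t)\|\le5\varepsilon_0$.

The map $s\circ H^\circ\zeta/\sqrt n$ is an isometric image of $\sqrt{d/n}\,s\otimes\zeta$, and $s\circ c$ is linear and bounded. So $x^{t+1}$ is regular.

For the inner products, write two iterates in the form (9), using the current $H^\circ$ and tame vectors $c,\tilde c$. Their inner product equals
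$$\frac{d|s|}{n}\langle\zeta,\tilde\zeta\rangle+\Big\langle\frac{s\circ H^\circ\zeta}{\sqrt n},\tilde c\Big\rangle+\Big\langle c,\frac{s\circ H^\circ\tilde\zeta}{\sqrt n}\Big\rangle+\sum_is_i\langle c_i,\tilde c_i\rangle.$$
The first term is tame because $\langle\zeta^i,\zeta^j\rangle=\langle z^i,z^j\rangle_n$. The next two are tame by Lemma 1(iv). The last becomes a bounded linear functional after freezing $c$ and $\tilde c$. This completes the induction.

**Step 6: the two conclusions.** Let $y$ be the last iterate, defined cell by cell. Step 1 gives (i).

Repeat Steps 3 and 4 once more, with $f_a(t)=|t-b_a|-|b_a|$ if $q=1$ and $f_a(t)=t-b_a$ if $q=2$. For the resulting $z$, the loss of $y$ is within $\varepsilon$ of $\vartheta(b)+\langle\mathbf 1,z\rangle_n$ or of $\|z\|_n$, respectively. Both are tame.

For any $v\ne0$, the quantities $\|y\|^2$ and $r=\langle y,v/\|v\|\rangle$ are tame. The distance $\|y-v\|$ is a 1-Lipschitz function of $(r,\sqrt{\|y\|^2-r^2})$. For $v=0$ it is $\|y\|$. This proves (ii).

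**Step 7: all responses at once.** Choose $\Lambda_0=O(1)$ with $2^m|\mathcal B|e^{-\Lambda_0n}\le e^{-n}$, and take $\Lambda$ from Lemma 2. All constants above are then determined in their order of appearance. In particular, so are the largest degree $J$ and a bound $D=m^{O(1)}$ on the number of queries along any branch. Choose $C$ so that the size conditions of Lemma 2 hold.

Fix $(b,s)\in\mathcal B\times\mathcal S$. Following the cells that contain $s$ is a deterministic query procedure, which we stop if a step cannot be carried out. By Lemma 2 and a union bound, all these procedures end with good pairs, with probability at least $1-e^{-n}$. All their earlier pairs are then good as well, so none of them stops early. ∎

**Remark 1.** The union bound covers every rounded response. This is why $b$ may depend on $A$, and why the theorem can be applied repeatedly to residuals computed from $A$.

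### B. From additive to relative error

Theorem 1 has an additive error, which is too coarse when the optimal loss is small. We remove it by working at decreasing scales. The following estimate keeps the support from growing.

**Lemma 7.** Let $\eta\in(0,1)$, $k\ge1$, $\|x\|_{\rm gz}\le k$ and $\|u-x\|\le R$. Put $T=\{i:\|u_i\|>R/\sqrt{\eta k}\}$. Then $|T\cup\operatorname{supp}x|\le(1+\eta)k$ and $\|x-u_T\|\le2R/\sqrt\eta$.

*Proof.* Each group of $T\setminus\operatorname{supp}x$ contributes more than $R^2/(\eta k)$ to $\|u-x\|^2$, which gives the first claim. For the second, $\|x-u_T\|\le\|x-u\|+\|u_{\operatorname{supp}x\setminus T}\|\le R+R/\sqrt\eta$. ∎

Fix $\eta\in(0,1/4)$ and take $c_0,\Gamma,N$ from Lemma 6. Put $\Gamma_1=2(\Gamma+1+2/c_0)$ and $\Gamma_2=10\Gamma_1/\sqrt\eta$. The *loss* of $x$ means $\vartheta(Ax-b)$.

**Algorithm 1 (search over cells at decreasing scales).**

**Initialization:** Given $b$, $k$ and $\delta>0$, let $R$ be the least number $2^j\delta$, $j\ge0$, with $R\ge\vartheta(b)$. Set $\mathcal L=\{0\}$.

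**While** $R\ge\delta$ **do**

- **S.1** For each $u\in\mathcal L$, put $T=\{i:\|u_i\|>\Gamma_1R/\sqrt{\eta k}\}$. Discard $u$ if $u_T$ has loss above $\Gamma_2R$. Otherwise apply Theorem 1, with accuracy $\eta/(4\Gamma_2)$, to $(b-Au_T)/(\Gamma_2R)$, and put $w_u(s)=u_T+\Gamma_2R\,y(s)$. Set $\mathcal L'=\emptyset$.
- **S.2** For each remaining $u$, split $\{s\supseteq T:|s|\le(1+\eta)k\}$ into cells on which the loss of $w_u(s)$ and its distances to the members of $\mathcal L'$ vary by at most $\eta R/4$. Record the values of $w_u$ at the representatives as *candidates*.
- **S.3** If a candidate just recorded has loss at most $R$ and distance at least $\Gamma R$ from every member of $\mathcal L'$, add one such candidate to $\mathcal L'$ and return to S.2.
- **S.4** Set $\mathcal L\leftarrow\mathcal L'$ and $R\leftarrow R/2$.

**Output** a candidate $\hat x$ of least loss.

The condition $s\supseteq T$ is one linear equation, so S.2 is an instance of Theorem 1(ii).

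**Theorem 2.** Fix $\eta\in(0,1/4)$. Under Assumption 1, the following holds with probability at least $1-e^{-n/2}$, for all $b$, all $\delta>0$ and all integers $1\le k\le(1-2\eta)n/d$. Algorithm 1 runs in time $\mathrm{poly}(n,p)\log(2+\vartheta(b)/\delta)$, and:

(i) Its output satisfies $\|\hat x\|_{\rm gz}\le(1+\eta)k$ and
$$\vartheta(A\hat x-b)\le(1+\eta)\min_{\|x\|_{\rm gz}\le k}\vartheta(Ax-b)+\delta.$$

(ii) It produces a list of at most $N$ vectors such that every $x$ with $\|x\|_{\rm gz}\le k$ and $\vartheta(Ax-b)\le\delta$ lies within $\Gamma_1\delta$ of one of them.

*Proof.* Candidates have at most $(1+\eta)k\le(1-\eta)K$ nonzero groups. By Lemma 6(iii), $|\mathcal L'|\le N$ throughout, which gives the running time.

We claim that, at the start of each pass, every $x$ with $\|x\|_{\rm gz}\le k$ and loss at most $R$ is within $\Gamma_1R$ of $\mathcal L$. For the first pass, Lemma 6(ii) gives $\|x\|\le2R/c_0$.

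Suppose the claim holds at scale $R$, and take such an $x$ with a nearby $u\in\mathcal L$. By Lemma 7, the set $s^\circ=T\cup\operatorname{supp}x$ is admissible in S.2, and $\|x-u_T\|\le\Gamma_2R/5$. By Lemma 6(i), $u$ is not discarded. Theorem 1(i) gives
$$\vartheta(Aw_u(s^\circ)-b)\le\vartheta(Ax-b)+\eta R/4.$$
The candidate $w'$ from the cell of $s^\circ$, in the last execution of S.2, therefore satisfies
$$\vartheta(Aw'-b)\le\vartheta(Ax-b)+\eta R/2.\tag{10}$$

If $x$ has loss at most $R/2$, then $w'$ has loss at most $R$. Since S.3 added nothing, $w'$ is within $\Gamma R$ of $\mathcal L'$. Hence $w_u(s^\circ)$ is within $(\Gamma+1)R$ of $\mathcal L'$. Both $x$ and $w_u(s^\circ)$ are supported on $s^\circ$, so Lemma 6(ii) bounds their distance by $2R/c_0$. This proves the claim at scale $R/2$.

The claim at $R=\delta$ is (ii). For (i), let $\omega\le\vartheta(b)$ be the minimum, and use (10) at the smallest scale $R\ge\omega$. At that scale, $R<2\omega$ or $R=\delta$. ∎

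**Theorem 3.** Fix $\varepsilon\in(0,1)$. Under Assumption 1, the following holds with probability at least $1-e^{-n/2}$. For every $b\in\mathbb R^n$ and every $\nu>0$, a deterministic algorithm finds $\hat x$ with
$$\Theta(\hat x)\le(1+\varepsilon)\min_{x\in\mathbb R^p}\Theta(x)$$
in time $\mathrm{poly}(n,p)\log(2+\vartheta(b)/\nu)$.

*Proof.* Put $\eta=\varepsilon/7$. The minimum $\Theta^*$ is attained, since on each support one minimizes the distance to a subspace. Let a minimizer have $k^*$ nonzero groups. We always compare with $x=0$, so assume $k^*\ge1$. Then $\nu\le\Theta^*$, and it suffices to solve convex fits to accuracy $\eta\nu$.

Almost surely, any $\lceil K\rceil$ groups span $\mathbb R^n$, so $k^*\le\lceil K\rceil$. If $K<1/\eta$, enumerate the $m^{O(1)}$ supports of size at most $\lceil K\rceil$.

Otherwise, run Algorithm 1 with $\delta=\eta\nu$ for every $k\le\min\{m,(1-2\eta)K\}$. Also fit $b$ on any $\min\{m,\lceil K\rceil\}$ groups, and return the vector with the smallest objective.

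If $k^*\le(1-2\eta)K$, Theorem 2(i) gives objective at most $(1+2\eta)\Theta^*$. If not, the additional fit has the least possible loss up to $\eta\nu$, and uses at most $(1+\eta)K\le(1+6\eta)k^*$ groups. Its objective is at most $(1+7\eta)\Theta^*$. ∎

## IV. Statistical error bounds

Now let $b=Ax^*+\varpi$, where $\|x^*\|_{\rm gz}\le k$ for a known $k\ge1$. Both $x^*$ and $\varpi$ may depend on $A$.

### A. The case of arbitrary noise

**Theorem 4.** Fix $\eta\in(0,1/4)$ and suppose $kd\le(1/2-\eta)n$. On the event of Theorem 2, for all such $x^*$ and all $\varpi$, Algorithm 1 returns $\hat x$ with
$$\|\hat x-x^*\|\le\frac{(2+\eta)\vartheta(\varpi)+\delta}{c_0}.$$

*Proof.* The difference $\hat x-x^*$ has at most $(2+\eta)k\le(1-\eta/2)K$ nonzero groups. By Theorem 2(i), $\vartheta(A(\hat x-x^*))\le(2+\eta)\vartheta(\varpi)+\delta$. Apply Lemma 6(ii). ∎

**Remark 2.** Both sample sizes are optimal. If $2k\le m$ and $2kd>n$, two different vectors with at most $k$ nonzero groups have the same image. If $kd>n$, each support of size $k$ carries an unbounded set of exact solutions, so Theorem 2(ii) cannot hold.

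### B. The case of gross errors

Let $q=1$. For $\gamma>0$ and an integer $o\ge0$, consider the condition
$$\|(Av)_{O^c}\|_1-\|(Av)_O\|_1\ge\gamma n\|v\|\quad\text{whenever }|O|\le o\text{ and }\|v\|_{\rm gz}\le(2+\eta)k.\tag{11}$$

**Theorem 5.** Fix $\eta\in(0,1/4)$ and $\gamma\in(0,1)$. Under Assumption 1, the following holds with probability at least $1-e^{-n/2}$. Suppose that $2kd\le n$, that (11) holds, and that $\varpi$ has at most $o$ nonzero entries, of any size. Given $R_0\ge\|x^*\|$, one can compute $\hat x$ with $\|\hat x-x^*\|\le2^{-j}R_0$ in time $j\cdot\mathrm{poly}(n,p)$.

If $kd\le(1/2-\eta)n$, then on the same event (11) holds for every $\gamma\le c_0/2$ and $o\le(c_0/16)^2n$.

*Proof.* We show how to halve a bound $\|u-x^*\|\le R$, starting from $u=0$. Take $T$ from Lemma 7, and put $h^*=x^*-u_T$ and $R'=2R/\sqrt\eta$.

For a constant $M\ge1$, let $r$ be $b-Au_T$ with its entries clipped to $[-MR',MR']$. With $O=\operatorname{supp}\varpi$, Lemma 6(i) gives
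$$\|(Ah^*-r)_{O^c}\|_1/n\le\|Ah^*\|_n^2/(MR')\le16R'/M.$$

Apply Theorem 1 to $r/(MR')$. Take the best representative among $s\supseteq T$ with $|s|\le(1+\eta)k$, and rescale. This yields $\hat h$ with
$$\vartheta(A\hat h-r)\le\vartheta(Ah^*-r)+2\varepsilon MR'.$$
The vector $\hat h-h^*$ has at most $(2+\eta)k$ nonzero groups. The triangle inequality on $O$ and on $O^c$, together with (11), gives
$$\gamma\|\hat h-h^*\|\le(2\varepsilon M+32/M)R'.$$
Choose $M$ large and then $\varepsilon$ small, so that the right side is at most $\gamma R/2$. Then $u_T+\hat h$ is within $R/2$ of $x^*$.

For the last claim, Lemma 6 and Cauchy–Schwarz bound the left side of (11) below by $(c_0-8\sqrt{o/n})\,n\|v\|$. ∎

**Remark 3.** Exhaustive minimization of the $\ell_1$ loss under $\|x\|_{\rm gz}\le k$ corrects all such errors only if the left side of (11) is positive for every nonzero $v$ with at most $2k$ nonzero groups. To see this, write $v=x^*-x'$ and take $\varpi=-(Av)_O$. So, up to the margins $\eta$ and $\gamma$, Theorem 5 succeeds whenever exhaustive search does.

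## V. Conclusions and Prospects

For Gaussian designs with polynomially long groups, the group zero-norm problem with $\ell_1$ or $\ell_2$ loss can be solved to any fixed relative accuracy in polynomial time, for every response. In this regime, efficient uniform recovery and list recovery reach their dimension-counting limits.

The proof gives no useful bound on the exponent $C$. It remains to determine how short the groups can be, and whether a practical descent method can achieve part of the guarantee. Extensions to non-Gaussian designs and to the full composite model of [1] are also left open.

## VI. Supplementary proof

*Proof of Lemma 6.* **(i)** A Gaussian matrix with $n$ rows and at most $2n$ columns has a singular value above $4\sqrt n$ with probability at most $e^{-9n/8}$ [21]. Take a union bound over at most $2^m$ supports.

**(ii)** The set $\{\|z\|_1\le nt\}$ has volume at most $(2et)^n$. For a standard Gaussian vector $g$ and any fixed $v$, it follows that
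$$\mathbb P\{\vartheta(\sigma g+v)\le t\}\le(3t/\sigma)^n.\tag{12}$$
Take a $\tau$-net of the unit sphere on each admissible support. If $\vartheta(Ax)\le\tau$ for an admissible unit vector, then by (i) some net point $x'$ has $\vartheta(Ax')\le5\tau$. This has probability at most
$$2^m(3/\tau)^{(1-\eta/2)n}(15\tau)^n,$$
which is at most $e^{-n}$ for small $\tau$. Put $c_0=\tau$.

**(iii)** Let $r=\lceil2/\eta\rceil$. We first show that, for a small enough constant $\tau$, with probability at least $1-e^{-n}$ there is no tuple $x^0,\dots,x^r$ with all of the following properties (or else (i) fails):

- each vector has at most $(1-\eta)K$ nonzero groups;
- the diameter of the tuple is at most 1;
- each $x^j$, $j\ge1$, is at distance at least $1/20$ from the affine span of its predecessors;
- $\vartheta(A(x^j-x^0))\le\tau$ for all $j$.

Given such a tuple, subtract from every vector the restriction of $x^0$ to the groups common to all supports. On each other group some $x^l$ vanishes. All norms are therefore now at most $\sqrt{r+1}$.

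Replace each vector by a point of a $\tau$-net on its support. For small $\tau$, the distances to the affine spans remain at least $1/40$, and by (i) the last bound becomes $9\tau$. Conditionally on the earlier images, $A(x^j-x^0)$ is an isotropic Gaussian vector with standard deviation at least $1/40$. By (12), a net tuple of this kind exists with probability at most
$$2^{m(r+1)}\big(3\sqrt{r+1}/\tau\big)^{(r+1)(1-\eta)n}(1080\tau)^{rn}.$$
Since $r-(r+1)(1-\eta)\ge1$, this is at most $e^{-n}$ for small $\tau$.

Take $\Gamma>\max\{2/\tau,4/c_0\}$, and let $\mathcal X$ be a finite set as in (iii). Any subset of diameter $\Delta>0$ lies within $\Delta/20$ of an affine space of dimension below $r$. Otherwise, greedy selection and rescaling would produce a forbidden tuple. Such a subset can therefore be split into $N_1=O(1)$ parts of diameter less than $\Delta/4$.

Next, fix $x\in\mathcal X$. For another $x'\in\mathcal X$, put $v=x-x'$, and consider the groups in $\operatorname{supp}x\setminus\operatorname{supp}x'$, on which $v_i=x_i$. At most $\eta K/4$ of them have norm above $2\|v\|/\sqrt{\eta K}$. Those with norm below $c_0\|v\|/(10\sqrt K)$ form a vector $v'$ with $\|v'\|\le c_0\|v\|/10$.

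Suppose that at most $\eta K/4$ of these groups lie between the two levels. Then $v-v'$ has at most $(1-\eta/2)K$ nonzero groups, and (i) and (ii) give
$$2R\ge\vartheta(Av)\ge c_0\|v-v'\|-4\|v'\|\ge c_0\|v\|/2>2R,$$
a contradiction. Thus more than $\eta K/4$ groups of $x$ have norm comparable to $\|v\|/\sqrt K$. As $x$ has at most $K$ nonzero groups, $\lfloor\log_2\|x-x'\|\rfloor$ takes at most $N_2=O(1)$ values as $x'$ varies.

Finally, split $\mathcal X$ recursively as above. In a set of diameter $\Delta$, each point has a partner at distance at least $\Delta/2$, while all distances within its part are below $\Delta/4$. Each split therefore removes at least one of the values seen from each point. After $N_2$ splits only singletons remain, so $|\mathcal X|\le N_1^{N_2}$. ∎

## References

[1] L. Liang and S. Bi, "Group zero-norm regularized robust loss minimization: proximal MM method and statistical error bound," arXiv:2505.23294, 2025.

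[2] D. Zhang, S. Pan, S. Bi and D. Sun, "Zero-norm regularized problems: equivalent surrogates, proximal MM method and statistical error bound," *Comput. Optim. Appl.*, 2023.

[3] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, 1998.

[4] A. Das and D. Kempe, "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection," *ICML*, 2011.

[5] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, 2021.

[6] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, 2012.

[7] M. Stojnic, F. Parvaresh and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, 2009.

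[8] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679, 2009.

[9] D. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

[10] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326, 2025.

[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[12] W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala, "Tensor decomposition and approximation schemes for constraint satisfaction problems," *STOC*, 2005.

[13] F. G. Jeronimo, S. Srivastava and M. Tulsiani, "Near-linear time decoding of Ta-Shma's codes via splittable regularity," *STOC*, 2021.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

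[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[16] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[17] M. Ivkov and T. Schramm, "Semidefinite programs simulate approximate message passing robustly," *STOC*, 2024.

[18] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[19] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2013.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
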